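# Parity and the Price of Diversity of $k$ Disjoint Tours on the Line and the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of diversity (PoD) compares the longest of $k$ edge-disjoint tours, chosen as well as possible, with one optimal tour. De Berg, López Martínez and Spieksma showed that for $k=2$ and evenly spaced points on a line or circle it tends to $8/5$, and asked about larger $k$. We determine this limit for every $k\ge2$. For Hamiltonian paths between the two ends of the line it is $(k+1)/2$ if $k\equiv0,1\pmod4$, and it is larger by exactly $1/(k(2k+1))$ otherwise. For tours on the circle it is $(k+1)/2$ for all $k\ge3$. For fixed $k$, these ratios are asymptotically achievable in every metric where the longest edge of an optimal solution is negligible compared with its cost, including all unweighted graph metrics. In the worst case over all numbers of evenly spaced points, the PoD is $3k/4+O(\sqrt{k\log k})$ on the line and $k/2+O(\sqrt{k\log k})$ on the circle. For two tours on the uniform circle it is $23/13$, which corrects the previously stated value $13/7$.

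**Keywords:** Diverse Solutions · TSP · Path TSP · Price of Diversity

## 1 Introduction

A planner who wants several routes with no edge in common must accept that some are longer than the best single route. De Berg, López Martínez and Spieksma [5] measure this loss by the *Price of Diversity (PoD)*. For two routes through evenly spaced points on a line or circle, they found that the loss tends to $8/5$.

This constant is unexpected. The cheapest edges available to $k$ disjoint routes have lengths $1,\dots,k$, which suggests the ratio $(k+1)/2$, that is, $3/2$ for two routes. We show that the extra $1/10$ is the cost of a parity obstruction, and we compute this cost for every $k$. On the line it returns for half of all values of $k$. On the circle it never returns.

**Our problems and results.** We consider the following problems for $k\ge2$ on a complete graph with metric costs.

**Disjoint-Path TSP$_k$.** Given vertices $s$ and $t$, find $k$ pairwise edge-disjoint Hamiltonian $(s,t)$-paths minimizing the largest cost.

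**Disjoint-TSP$_k$.** Find $k$ pairwise edge-disjoint tours minimizing the largest cost.

Define

$$
\alpha_k=\begin{cases}\dfrac{k+1}{2}&k\equiv0,1\pmod 4,\\[2mm] \dfrac{k+1}{2}+\dfrac1{k(2k+1)}&k\equiv2,3\pmod 4,\end{cases}
\qquad
\beta_k=\begin{cases}\dfrac85&k=2,\\[2mm] \dfrac{k+1}2&k\ge3.\end{cases}
$$

Thus $\alpha_2=8/5$, $\alpha_3=43/21$ and $\alpha_4=5/2$. The table summarizes the results for evenly spaced points, where $PoD^\infty$ is the limit as the number of points grows.

| | $PoD^\infty$ | $PoD$ for $k=2$ | $PoD$ as $k\to\infty$ |
|---|---|---|---|
| End-to-end paths on the line | $\alpha_k$ | $13/7$ [5] | $3k/4+O(\sqrt{k\log k})$ |
| Tours on the circle | $\beta_k$ | $23/13$ | $k/2+O(\sqrt{k\log k})$ |

Sections 3 and 4 establish the first column, of which the case $k=2$ is due to [5]. Our lower bounds hold for every feasible number of points and need no computer search. Section 5 shows that $\alpha_k$ and $\beta_k$ are upper bounds in every metric, up to an additive term that for fixed $k$ is proportional to the longest edge of an optimal solution. Section 6 proves the remaining entries. We make no claims about running times.

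**Related Work.** Besides the one-dimensional results, [5] proves that for $k=2$ the PoD in general metrics is $3$ for paths and $2$ for tours. It leaves $k>2$ open. Minimizing the total length of disjoint tours is Krarup's peripatetic salesman problem [8]. Approximation results for that problem, such as [1], compare with the best disjoint family instead of a single tour. See [7] for a survey of diversity in optimization.

The closest combinatorial work is by Bryant, Herke, Maenhaut and Webb [6]. They prove that the graph on $\mathbb Z$ with edge lengths $1,\dots,k$ splits into two-way infinite Hamiltonian paths exactly when $k\equiv0,1\pmod4$. The parity obstruction we use is the one in their Lemma 2. For the other values of $k$ they decompose the graph with lengths $1,\dots,k-1,k+1$, which costs one extra unit per vertex. We show that the least possible extra cost is $1/(2k+1)$ per vertex.

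Our constructions use exchanges along alternating paths, familiar from equitable edge colouring [9], as well as necklace splitting [2] and detachments [4].

## 2 Preliminaries

**The PoD framework.** For an instance, let $OPT$ be the cost of one optimal path or tour, and divide the optimum of the disjoint problem by $OPT$. The $PoD$ of a class of instances is the supremum of this ratio. The asymptotic price $PoD^\infty$ is the limit, as $n\to\infty$, of the supremum over instances with $n$ vertices.

We consider only feasible instances. By Walecki's construction [3], $k$ disjoint tours exist exactly when $n\ge2k+1$. Disjoint paths exist exactly when $n\ge2k+2$: split a vertex to get sufficiency, and count edges between inner vertices to get necessity.

**Notation.** Following [5], $R_n^1$ is the metric graph on the points $1,\dots,n$ of the line, always with $s=1$ and $t=n$. Likewise $S_n^1$ consists of $n$ points at unit spacing on a circle, with arc-length distances. A *segment* joins two consecutive points. An edge *covers* the segments between its ends, along a fixed shortest arc in the case of the circle. The *depth* of a segment in an edge set $E$ is the number of edges covering it, so the cost $c(E)$ is the sum of all depths.

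Throughout, $K=k(k+1)/2$ and $m=2k+1$. Note that $K\not\equiv k\pmod2$ exactly when $k\equiv2,3\pmod4$.

## 3 The Asymptotic PoD of Disjoint-Path TSP$_k$ in $R_n^1$

**Theorem 1.** *For $k\ge2$ and $n\ge2k+2$, the optimum of Disjoint-Path TSP$_k$ on $R_n^1$ lies between $\alpha_k(n-1)$ and $\alpha_k(n-1)+O_k(1)$. Hence $PoD^\infty=\alpha_k$ on the uniform line.*

Section 3.1 proves the lower bound. In Section 3.2 we build optimal patterns on the infinite line and turn them into paths.

### 3.1 A Lower Bound

Let $Q$ be the set of edges of length at most $k$, and let $\theta=2k(k+1)/m$ be the harmonic mean of $k$ and $k+1$. The first lemma charges an edge set for differing from $Q$.

**Lemma 1.** *For every edge set $E$ in $R_n^1$ or $S_n^1$,*
$$c(E)\ge c(Q)+\theta\,(|E|-|Q|)+\frac{c(E\triangle Q)}{m}.$$

*Proof.* Since $k<\theta<k+1$,
$$c(E)-c(Q)-\theta(|E|-|Q|)=\sum_{e\in E\triangle Q}|c(e)-\theta|.$$
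The inequality $\ell-\theta\ge\ell/m$ is equivalent to $\ell\ge k+1$, and $\theta-\ell\ge\ell/m$ is equivalent to $\ell\le k$. So each summand is at least $c(e)/m$. ∎

**Lemma 2.** *Any $k$ edge-disjoint Hamiltonian $(1,n)$-paths in $R_n^1$ have total cost at least $k\alpha_k(n-1)$.*

*Proof.* Let $E$ be their union. Since $Q$ has $n-j$ edges of each length $j\le k$,
$$c(Q)=K(n-1)-\frac{k(k^2-1)}3,\qquad |E|-|Q|=\frac{k(k-1)}2 .$$
For $k\ge2$ we have
$$\theta\,\frac{k(k-1)}2-\frac{k(k^2-1)}3=\frac{k(k^2-1)}{3}\cdot\frac{k-1}{m}\ge\frac{2(k-1)}m .$$
Lemma 1 therefore gives
$$c(E)\ge K(n-1)+\frac{2(k-1)+c(E\triangle Q)}m. \tag{1}$$
This settles the case $k\equiv0,1\pmod4$.

Now let $k\equiv2,3\pmod4$. Each path covers each segment an odd number of times, so all depths in $E$ have the parity of $k$. Each segment $(i,i+1)$ with $k\le i\le n-k$ has depth $K$ in $Q$, which has the other parity. Hence $E\triangle Q$ covers these $n-2k+1$ segments, and (1) yields $c(E)\ge(K+1/m)(n-1)$. ∎

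The proof suggests how to meet the bound. The set $E\triangle Q$ should run along the line once, alternating between added edges of length $k+1$ and removed edges of length $k$.

### 3.2 A Construction

A *factor* is an acyclic 2-regular graph $F$ on $\mathbb Z$ whose edges have length at most $k+1$. It may have several components. Write $\mu_F(x)$ for the depth of $(x,x+1)$ in $F$. Consecutive depths differ by $0$ or $2$, so a factor is either *odd* or *even*, according to the parity of its depths.

We identify a permutation $\sigma$ of $\mathbb Z$ with the graph formed by the edges $\{x,\sigma(x)\}$. Call $\sigma$ *forward* if $x<\sigma(x)\le x+k$ for all $x$. A forward permutation is a factor of constant depth, because each vertex has one edge to each side. For example, the translation $\tau_j(x)=x+j$ has depth $j$.

A *system* is a tuple $(F_1,\dots,F_k)$ of edge-disjoint factors in which every even factor is a translation. We call the index $i$ the *colour* of $F_i$.

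**Lemma 3.** *Let $a\ge1$, and let $\rho$ be a forward permutation of depth $b$ with $\rho(x)>x+a$ for all $x$. Then the edges of $\rho$ and $\tau_a$ can be repartitioned into forward permutations of depths $b-1$ and $a+1$.*

*Proof.* The permutation $x\mapsto\rho(x)-a$ moves every point to the right. Let $O$ be one of its two-way infinite orbits. Then $\rho(O)=\tau_a(O)$, so interchanging the values of $\rho$ and $\tau_a$ on $O$ gives two forward permutations. The intervals $[x+a,\rho(x)]$ with $x\in O$ tile the line. Thus exactly one unit of depth moves from $\rho$ to $\tau_a$ on every segment. ∎

In particular, any two distinct even translations can be exchanged for two odd factors.

**Lemma 4.** *For each $k\ge2$ there is a system of odd factors whose total depth is $m$-periodic with mean $k\alpha_k$.*

*Proof.* Start with $\tau_1,\dots,\tau_k$, of total depth $K$. If $k\equiv0,1\pmod4$, the number of even translations is even. We pair them and apply Lemma 3.

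For the other cases, let $\sigma$ be a forward permutation with $\sigma(x)=x+k$ for all $x\in m\mathbb Z$. Define its *twist* by
$$\sigma^*(x)=\begin{cases}x-k-1&x\in m\mathbb Z,\\ \sigma(x)&\text{otherwise.}\end{cases}$$
This is a permutation, since $\sigma^*(x)=\sigma(x-m)$ on $m\mathbb Z$. The added edges $\{x-k-1,x\}$ and the removed edges $\{x,x+k\}$ together tile the line. So, out of every $m$ consecutive segments, the depth rises by one on $k+1$ and falls by one on $k$. Its parity changes and its mean grows by $1/m$. The added edges have length $k+1$, so no other factor uses them.

We must also exclude cycles. Suppose that from each $x\in m\mathbb Z$ the orbit of $\sigma^*$ reaches a point greater than $x$ before meeting $m\mathbb Z$ again. Then $\sigma^*$ has no finite orbit, since it increases every point outside $m\mathbb Z$. We check this condition each time we twist.

*Case $k\equiv2\pmod4$.* Twist $\tau_k$. The orbit of $x\in m\mathbb Z$ continues with $x-k-1$, $x-1$, $x+k-1$, so we obtain an odd factor. The remaining even translations can be paired.

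*Case $k\equiv3\pmod4$, $k\ge7$.* Give label $0$ to the segments $(x,x+1)$ with $x\in m\mathbb Z$. Label the segments between them alternately $1$ and $2$. Let $\iota_j$ interchange the two ends of every segment with label $j$ and fix all other points. Put $\rho_j(x)=\iota_j(x)+k-1$.

For each $x$, the three values $\iota_j(x)$ are $x-1$, $x$ and $x+1$ in some order. Hence $\rho_0,\rho_1,\rho_2$ are forward permutations that partition the edges of $\tau_{k-2},\tau_{k-1},\tau_k$. Each has mean displacement $k-1$, and therefore has the even depth $k-1$.

Twist $\rho_0$. The orbit of $x\in m\mathbb Z$ continues with $x-k-1$, $x-2$, $x+k-3$, so we obtain an odd factor. Apply Lemma 3 to $\rho_1$ and $\tau_2$, and to $\rho_2$ and $\tau_4$. This is allowed because $k-2>4$. The even translations of lengths from $6$ to $k-3$ are even in number, so they can be paired.

*Case $k=3$.* Take the three paths
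$$(0,1,2,3,4,5,6,7),\qquad(0,2,4,6,10,8,5,7),\qquad(0,3,5,2,-1,1,4,7).$$
Modulo $7$ they are edge-disjoint Hamiltonian cycles. Their translates by multiples of $7$ therefore form three edge-disjoint spanning paths from $-\infty$ to $+\infty$, which are odd factors. The mean total depth is $(7+17+19)/7=3\alpha_3$. ∎

The factors of one system have unequal costs, so we will use different systems in different places. Call a finite list of systems, possibly with repetitions, *$\gamma$-balanced* if for every colour $i$:

- the factor of colour $i$ has the same parity in all systems of the list;
- on every segment, its depth averaged over the list is at most $\gamma$.

**Corollary 1.** *There is an $\alpha_k$-balanced list with only odd factors.*

*Proof.* Take the system of Lemma 4, shifted by each of $0,\dots,m-1$, with each of the $k$ cyclic rotations of the colours. ∎

The next lemma turns such a list into solutions. We state it for arbitrary metrics and prove it in Appendix A.

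**Lemma 5.** *For every $\gamma$-balanced list there is a constant $C$ with the following property. If a metric graph with $n\ge2k+1$ has a tour of cost $L$ whose longest edge costs $W$, then it has $k$ edge-disjoint tours, each of cost at most $\gamma L+CW$. If all factors in the list are odd, the same holds for Hamiltonian $(s,t)$-paths when $n\ge2k+2$.*

On $R_n^1$ we have $L=n-1$ and $W=1$. Lemma 2, Corollary 1 and Lemma 5 thus prove Theorem 1.

## 4 The Asymptotic PoD of Disjoint-TSP$_k$ in $S_n^1$

**Theorem 2.** *For $k\ge2$ and $n\ge2k+1$, the optimum of Disjoint-TSP$_k$ on $S_n^1$ lies between $\beta_kn$ and $\beta_kn+O_k(1)$. Hence $PoD^\infty=\beta_k$ on the uniform circle.*

### 4.1 A Lower Bound

As observed in [5], all depths in a tour on the circle have the same parity, so we may call the tour odd or even. An even tour costs at least $2(n-1)$, since by connectivity at most one segment has depth zero.

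**Lemma 6.** *Among any $k$ edge-disjoint tours in $S_n^1$, one costs at least $\beta_kn$. Two edge-disjoint odd tours have total cost at least $16n/5$.*

*Proof.* Let $E$ be the union of the tours. We have $|E|=|Q|=kn$ and $c(Q)=Kn$, so Lemma 1 gives $c(E)\ge Kn+c(E\triangle Q)/m$. This suffices for $k\ge3$.

For $k=2$ we recover the bound of [5]. An even tour costs at least $2(n-1)\ge8n/5$. If both tours are odd, every segment has even depth in $E$ and depth $3$ in $Q$. Then $c(E\triangle Q)\ge n$, so $c(E)\ge3n+n/5$. ∎

### 4.2 A Construction

On the circle, one even tour can remove the parity obstruction. Such a tour has average depth at least about $2$. This is too expensive for $k=2$, but it fits the target $(k+1)/2$ once $k\ge3$.

**Lemma 7.** *For every $k\ge2$ there is a $\beta_k$-balanced list.*

*Proof.* If $k=2$ or $k\equiv0,1\pmod4$, use Corollary 1. Otherwise the number of even translations among $\tau_1,\dots,\tau_k$ is odd. Keep any one of them, say $\tau_e$, as colour $k$. Pair the others and apply Lemma 3. This gives a system of total depth $K$ in which colours $1,\dots,k-1$ are odd.

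Since $k\ge3$, we have $2\le(k+1)/2\le2\lfloor k/2\rfloor$. Take copies of the systems for $e=2$ and $e=2\lfloor k/2\rfloor$ in such proportions that $e$ has average $(k+1)/2$. Replace each copy by the $k-1$ cyclic rotations of its odd colours. Every odd colour then has average depth
$$\frac{K-(k+1)/2}{k-1}=\frac{k+1}2 .\qquad∎$$

Theorem 2 follows from Lemmas 5, 6 and 7.

## 5 The PoD in Metrics without Long Edges

The examples in [5] that force the ratios $3$ and $2$ concentrate almost all of $OPT$ on one or two edges. Applying Lemma 5 to an optimal solution, with the lists of Corollary 1 and Lemma 7, shows that long edges are necessary. Without them, the uniform instances are asymptotically the worst.

**Theorem 3.** *For each $k\ge2$ there is a constant $C_k$ with the following property. Consider a feasible metric instance with an optimal single solution whose longest edge costs $W$. The optimum of Disjoint-Path TSP$_k$ is at most $\alpha_k\,OPT+C_kW$, and that of Disjoint-TSP$_k$ is at most $\beta_k\,OPT+C_kW$.*

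By Theorems 1 and 2, neither $\alpha_k$ nor $\beta_k$ can be decreased.

**Corollary 2.** *For shortest-path metrics of connected unweighted graphs, $PoD^\infty$ is $\alpha_k$ for paths with arbitrary prescribed endpoints, and $\beta_k$ for tours.*

*Proof.* Path graphs and cycle graphs give the lower bounds. Since $OPT\ge n-1$, it remains to find an optimal solution with $W\le9$.

Let $x_0,\dots,x_L$ be a shortest spanning walk, closed or from $s$ to $t$, so that $L=OPT$. A nonempty vertex set $U$ contains both ends of at most $2(|U|-1)$ steps. Otherwise, after setting aside a spanning forest of those steps, the rest would contain a cycle, possibly of length two. Deleting this cycle would preserve connectivity and degree parities and give a shorter walk.

Divide the positions $1,\dots,L-1$ into consecutive windows of five, leaving at most four at the end. Any $p\ge1$ windows contain $4p$ steps, and hence at least $2p+1$ distinct vertices. At least $p$ of these differ from $x_0$ and $x_L$. By Hall's theorem we can select one such vertex in each window, all distinct. Keep these visits, the two endpoints, and one visit to each remaining vertex. Shortcutting gives an optimal solution whose edges cost at most $9$. ∎

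## 6 The PoD over All Uniform Instances

We now let $n$ range over all feasible values.

**Theorem 4.** *As $k\to\infty$, the PoD of Disjoint-Path TSP$_k$ on the uniform line is $3k/4+O(\sqrt{k\log k})$. The PoD of Disjoint-TSP$_k$ on the uniform circle is $k/2+O(\sqrt{k\log k})$.*

**Theorem 5.** *The PoD of Disjoint-TSP$_2$ on the uniform circle is $23/13$.*

The value $13/7$ stated in [5, Section 4] comes from a pair of paths on eight points of the line. When these are closed into tours on seven points, an edge of length $4$ shrinks to length $3$, and the ratio drops to $12/7$. The upper bound $13/7$ is thus valid on the circle but is not attained.

### 6.1 Lower Bounds

**Large $k$.** For the circle, use Lemma 6. For the line, let $h=\lceil3k/2\rceil$ and $n=2h$. For $i\le h$, the first $i$ vertices have total degree $k(2i-1)$ in the union of the paths, and they span at most $\binom i2$ edges. So $(i,i+1)$ has depth at least $k(2i-1)-i(i-1)$. The same holds from the right end. Summing, the total cost is at least $2kh^2-\frac23h^3-O(k^2)$. Division by $k(n-1)$ gives
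$$h-\frac{h^2}{3k}-O(1)=\frac{3k}4-O(1).$$

**Two tours.** Suppose two edge-disjoint tours in $S_{13}^1$ both cost at most $22$. An even tour costs at least $24$, so both are odd. Their costs are then odd, hence at most $21$. By Lemma 6 their union $E$ costs exactly $42$, whereas $c(Q)=39$.

Let $D=E\triangle Q$ and $p=|E\setminus Q|=|Q\setminus E|$. Edges of $E\setminus Q$ have length at least $3$ and edges of $Q\setminus E$ have length at most $2$, so $p\le3$. As in Lemma 6, $D$ covers every segment, which gives
$$13\le c(D)=3+2c(Q\setminus E)\le3+4p.$$
Thus $p=3$, and the edges of $D$ have lengths $3,3,3,2,2,2$.

Both $E$ and $Q$ are 4-regular, so $D$ splits into cycles. Orienting them shows that some signed sum $\pm3\pm3\pm3\pm2\pm2\pm2$ is divisible by $13$. But such a sum is odd, and its absolute value is either $15$ or at most $11$. This contradiction shows that the PoD is at least $23/13$.

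### 6.2 Constructions

We use a special case of the detachment theorem of Bahmanian and Rodger [4, Theorem 3.1, conditions (A2), (A3), (A5) and (A7)].

**Lemma 8 ([4]).** *Partition a vertex set into groups $V_1,\dots,V_r$. Let $\Gamma_1,\dots,\Gamma_k$ be connected multigraphs on $\{1,\dots,r\}$, in each of which every node $p$ has degree $2|V_p|$. Suppose that together they have at most $\binom{|V_p|}2$ loops at each $p$, and at most $|V_p||V_q|$ edges between any $p\ne q$. Then there are $k$ edge-disjoint tours such that contracting the groups turns the $i$-th tour into $\Gamma_i$.*

**Lemma 9.** *Take $k$ paths or tours in $R_n^1$ or $S_n^1$ with $n=O(k)$. Permute the vertices uniformly at random within prescribed disjoint groups. With positive probability, all $k$ costs exceed their expectations by at most $O(n\sqrt{k\log k})$.*

*Proof.* Interchanging two vertices changes a cost by at most $4n$. Revealing the positions one at a time thus gives a martingale with increments at most $4n$. By Azuma's inequality, a given cost exceeds its expectation by $4n\sqrt{2n\ln(2k)}$ with probability at most $1/(2k)$. Take a union bound. ∎

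*Proof of Theorem 4 for the line.* Every integer $n-1\ge2k+1$ is a sum of integers in $[2k+1,4k+1]$. By concatenating solutions, as in [5], we may assume $2k+2\le n\le4k+2$.

Let $A$ be the first $a=\lfloor(n-2)/2\rfloor$ inner vertices, and let $B$ be the other $b$ inner vertices. Then $k\le a\le2k$ and $b\in\{a,a+1\}$. Merge $s$ and $t$ into one vertex $z$, which forms a third group. Choose integers $p_1,\dots,p_k$, as equal as possible, with sum $\binom a2$. They satisfy $p_i\le a-1$ and $p_i=a^2/(2k)+O(1)$. Let $\Gamma_i$ consist of:

- one edge $zA$ and one edge $zB$;
- $p_i$ loops at $A$ and $p_i+b-a$ loops at $B$;
- $2a-1-2p_i$ edges $AB$.

Each $\Gamma_i$ is connected and has the required degrees. The remaining conditions of Lemma 8 follow from $k\le a$. In particular,
$$\binom a2+k(b-a)\le\binom b2,\qquad k(2a-1)-a(a-1)\le a^2\le ab.$$
Apply Lemma 8 and split $z$ to obtain $k$ edge-disjoint Hamiltonian $(s,t)$-paths.

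Now permute $A$ and $B$ at random. An edge inside either group has expected length $a/3+O(1)$, and an edge between them has expected length $a+O(1)$. The expected cost of path $i$ is therefore
$$2p_i\cdot\frac a3+(2a-2p_i)a+O(k)=2a\Big(a-\frac{a^2}{3k}\Big)+O(k)\le\frac{3k}4(n-1)+O(k).$$
Lemma 9 completes the proof. ∎

*Proof of Theorem 4 for the circle.* Let $g$ be the smallest even positive integer with $g^2\ge2k$. If $n<g(g+1)=2k+O(\sqrt k)$, take any $k$ edge-disjoint tours and permute all vertices at random. Each edge has expected length $n/4+O(1)=k/2+O(\sqrt k)$, and Lemma 9 applies.

Otherwise divide the circle into $r=\lfloor n/g\rfloor\ge g+1$ consecutive groups of size $g$ or $g+1$. Let every $\Gamma_i$ have two edges between any two groups at cyclic distance at most $g/2$, and one loop at each group of size $g+1$. Lemma 8 applies, since $2k\le g^2$ and $k\le\binom{g+1}2$. An edge between groups at distance $d\ge0$ has length at most $(d+1)(g+1)$. So each tour costs at most
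$$r(g+1)\Big(1+2\sum_{d=1}^{g/2}(d+1)\Big)\le n\Big(\frac{g^2}4+O(g)\Big)=n\Big(\frac k2+O(\sqrt k)\Big).\qquad∎$$

*Proof of Theorem 5.* It remains to prove the upper bound, for which the constructions of [5] suffice. For $5\le n\le9$ they give the following edge-disjoint tours, all with ratio below $23/13$.

| $n$ | First tour | Second tour | Larger cost |
|---|---|---|---|
| 5 | 1,3,2,4,5 | 1,2,5,3,4 | 8 |
| 6 | 1,3,4,2,5,6 | 1,2,3,6,4,5 | 10 |
| 7 | 1,3,4,2,5,6,7 | 1,2,3,7,5,4,6 | 12 |
| 8 | 1,3,5,4,2,6,7,8 | 1,2,3,4,6,8,5,7 | 14 |
| 9 | 1,3,5,2,4,6,7,8,9 | 1,2,3,4,5,7,9,6,8 | 15 |

Let $n=10q+\ell$ with $q\ge1$ and $0\le\ell\le9$. Algorithm *Paths* of [5] gives two edge-disjoint Hamiltonian paths in $R_{n+1}^1$. Their edges have length at most $4$, and each path costs at most $16q+f(\ell)$, where
$$(f(0),\dots,f(9))=(0,3,4,7,8,9,10,13,14,15).$$
No vertex is adjacent to both endpoints in their union, so identifying the endpoints gives edge-disjoint tours of no greater cost. Finally, $13f(\ell)-23\ell\le22\le22q$ for every $\ell$, which says that $16q+f(\ell)\le\frac{23}{13}n$. ∎

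## 7 Concluding Remarks

The constant $8/5$ of [5] equals $\frac32+\frac1{2\cdot5}$, and it is the first member of the sequence $\alpha_k$. For paths on the uniform line, the parity surcharge is unavoidable whenever $k\equiv2,3\pmod4$. For tours on the uniform circle it is paid only when $k=2$.

We have not determined the exact non-asymptotic PoD for any $k\ge3$, and we do not know whether the error terms in Theorem 4 can be reduced to $O(1)$. It would also be interesting to find the smallest constant $C_k$ in Theorem 3, which our proof does not attempt to optimize.

## A Proof of Lemma 5

We use Alon's necklace theorem [2]: given $p$ finite measures with bounded densities on an interval, and an integer $N\ge1$, the interval can be cut at no more than $(N-1)p$ points, and the pieces distributed into $N$ classes, so that each class receives exactly a $1/N$ share of every measure.

Let the list consist of the systems $(F_1^a,\dots,F_k^a)$ for $1\le a\le N$. Hidden constants depend only on $k$ and $N$. Number the vertices $1,\dots,n$ along the given tour or path, and let $w_x$ be the cost of the edge from $x$ to its successor. By the triangle inequality, an edge whose ends are $d$ steps apart costs at most $dW$. If $n=O(1)$, any feasible family has cost $O(W)$, so assume that $n$ is large.

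Put $\Delta=(k+1)(k+2)/2$. At most $\Delta$ edges of length at most $k+1$ cover a given segment of $\mathbb Z$.

**Choosing the blocks.** Work on $[1,n]$ for paths and on $[1,n+1]$ for tours. Let $\nu_{a,i}$ be the measure with density $w_x\,\mu_{F_i^a}(x)$ on $[x,x+1]$. Apply the necklace theorem to these $Nk$ measures. We obtain consecutive intervals $I_1,\dots,I_r$ with $r=O(1)$, and classes $a(1),\dots,a(r)$, such that for every colour $i$,
$$\sum_{j=1}^r\nu_{a(j),i}(I_j)=\frac1N\sum_{a=1}^N\sum_x w_x\,\mu_{F_i^a}(x)\le\gamma L. \tag{2}$$

Moving each cut point by $O(1)$, we can make all intervals longer than any prescribed constant. We can therefore split the vertices, in order, into
$$J_0,\;B_1,\;J_1,\;\dots,\;B_r,\;J_r .$$
Here each *junction* $J_j$ has $4\Delta+1$ vertices, each *block* $B_j$ has at least $k+1$ vertices, and $B_j$ lies within distance $O(1)$ of $I_j$. For paths we first set aside $s$ and $t$. For tours the order is cyclic and $J_r=J_0$.

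In $B_j$, give colour $i$ the subgraph induced by $F_i^{a(j)}$. Its components are paths, possibly single vertices, which we call *fragments*. Each edge costs at most the sum of the $w_x$ that it covers, and all densities are at most $\Delta W$. By (2), the fragments of each colour cost at most $\gamma L+O(W)$ in total.

**Ordering the fragments.** Within its factor, a fragment in $B_j$ continues at both ends by an edge leaving the block. Assign each end to $J_{j-1}$ or $J_j$, according to whether that edge leaves to the left or to the right. The end is within $k+1$ steps of its junction. No factor edge jumps over a block, so the number of ends assigned to one side equals the depth of the factor on that boundary segment.

For each colour, form a multigraph whose nodes are the junctions and whose edges are the fragments. Every block contains a fragment with ends on opposite sides. For an odd factor this follows from parity, and for a translation it is immediate. The multigraph is therefore connected.

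The parity of a colour is the same in all blocks, so every junction between two blocks has even degree. In the tour case the multigraph thus has an Euler tour. In the path case all factors are odd, so it has an Euler trail from $J_0$ to $J_r$.

This tour or trail orders and orients the fragments of the colour. Between consecutive fragments there is a *gap*, located at a junction. In the path case there is also a gap at $J_0$ after $s$, and one at $J_r$ before $t$. Every junction has at least one gap of each colour, and at most $\Delta$ gaps altogether.

**Filling the gaps.** On the vertices of a junction choose $k$ edge-disjoint Hamiltonian cycles $Z_1,\dots,Z_k$. Delete from $Z_i$ as many edges as colour $i$ has gaps there, in such a way that all deleted edges, over all colours, are vertex-disjoint. This can be done greedily: each earlier choice excludes at most four of the $4\Delta+1$ edges of $Z_i$.

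The rest of $Z_i$ consists of one path per gap. Insert these paths into the gaps and join their ends to the neighbouring fragments, or to $s$ or $t$. Doing this at all junctions turns each colour into a tour or a Hamiltonian $(s,t)$-path.

The colours are edge-disjoint inside blocks and inside junctions by construction. Every other edge leaves a junction at an end of a deleted edge, and that vertex serves as such an end for only one colour. Hence the $k$ solutions are edge-disjoint.

Finally, only $O(1)$ edges lie outside the fragments, and each joins vertices $O(1)$ steps apart. Every solution therefore costs at most $\gamma L+O(W)$. ∎
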